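\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathcal{I}_d}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\begin{abstract}
This paper revisits the theorem of Anand, Lavaei, and Zamani according to which, under a $\max$-type small-gain condition, the maximum of rescaled control sub-barrier certificates is a control barrier certificate for a network of discrete-time stochastic systems. We show that the theorem is false as stated, so that it has no proof at full strength. A network of two scalar subsystems meets all of its hypotheses, yet diverges almost surely and has no radially unbounded certificate. We then give short proofs of two corrected theorems for the same function. The first keeps the dynamics arbitrary and strengthens the small-gain condition, by a factor equal to the number of subsystems in the case of identity scalings. Its estimate is optimal when all scalings coincide. The second assumes additive noise with a suitable moment, a Lipschitz-type condition on the sub-barrier certificates, concave inverse scalings, and a gain bounded by a linear contraction. It needs no such factor, but enlarges the constant in the decrease condition. A case study shows that some enlargement is unavoidable.
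\end{abstract}

\title[Small-Gain Composition of Stochastic Barrier Certificates]{Small-Gain Composition of Barrier Certificates for Stochastic Systems: A Counterexample and Short Proofs of Corrected Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Barrier certificates bound the probability that a stochastic system enters an unsafe region without discretizing its state set. They rest on supermartingale inequalities~\cite{Kus67}, and have been developed for verification over infinite horizons~\cite{PJP07} and finite horizons~\cite{ST12}, and for synthesis against automata specifications~\cite{JSZ21}. Since the search for a certificate becomes expensive in high dimensions, it is natural to assemble the certificate of a network from those of its subsystems.

The main theorem of Anand, Lavaei, and Zamani~\cite[Theorem~4.4]{ALZ22} proposes such a construction. Given sub-barrier certificates $\B_1,\dots,\B_N$ and scalings $\varrho_i$ supplied by a small-gain condition, with $\max_i\varrho_i^{-1}$ concave, it asserts that $\B(x)=\max_i\varrho_i^{-1}(\B_i(x_i))$ is a control barrier certificate for the network, provided that its initial and unsafe levels are separated.

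Our aim was a simpler proof of this theorem. That aim cannot be met at full strength, because \emph{the theorem is false}. Its proof bounds an expected maximum by a maximum of expectations, and Theorem~\ref{thm:false} shows that the conclusion itself fails for two scalar subsystems with quadratic certificates and independent bounded noises.

We prove two corrected statements instead, both for the same function $\B$ and the same local controllers. Under exactly the original hypotheses, Theorem~\ref{thm:main} shows that the claimed bound on the next expected value of $\B$ becomes valid once an explicit function $\theta$ is applied to it. Hence $\B$ is a certificate if the gain remains below the identity after composition with $\theta$. For identity scalings $\theta(s)=Ns$, and Proposition~\ref{prop:sharp} shows that $\theta$ cannot be reduced when the scalings coincide. Theorem~\ref{thm:add} avoids the factor $N$ for additive noise. It requires moment and Lipschitz-type conditions, concavity of each $\varrho_i^{-1}$, and a gain bounded by a linear contraction, and it yields a larger constant than the one in~\cite{ALZ22}. Both theorems follow from one short estimate, and no proof below relies on a result of~\cite{ALZ22}.

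The maximum of rescaled functions is the standard Lyapunov construction for \emph{deterministic} networks~\cite{DRW10}. Our Lemma~\ref{lem:local} is that argument, and condenses the valid part of the computation in~\cite{ALZ22}. Abate, Debauche, Giacobbe, and Roy~\cite[Remark~3]{ADGR26} point out that pointwise maxima do not propagate through a stochastic transition, in the setting of \emph{path-complete} certificates for switching systems. In comparison, we treat \emph{interconnected} systems, refute the small-gain statement, and quantify the loss. The tools used for the corrections are classical: bounding an expected maximum through a sum and Jensen's inequality (see, \emph{e.g.,} \cite[Section~2.5]{BLM13}), and comparing a random variable with an independent copy. The same maximum and concavity hypothesis appear in~\cite{LSZ18} for abstractions and in~\cite{NSZ20} for switched systems. We do not analyze those statements here. All statement numbers and assertions concerning~\cite{ALZ22} refer to its arXiv version.

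\section{Discrete-Time Stochastic Control Systems}

\subsection{Notations}
We write $\norm{\cdot}$ for the infinity norm, $[x_1;\dots;x_N]$ for a stacked vector, and $\Id$ for the identity on $\R_{\ge0}$. The class $\Kinf$ consists of the increasing bijections of $\R_{\ge0}$, and $\kappa<\Id$ means that $\kappa(s)<s$ for all $s>0$. Indices $i,j$ range over $\{1,\dots,N\}$. All sets and maps are Borel measurable.

\subsection{Subsystems and Their Interconnection}
We use the model of~\cite{ALZ22}. Subsystem $\mathfrak S_i$ has a state $x_i\in X_i$, an external input $u_i\in U_i$, and an internal input $w_i=[w_{ij}]_{j\ne i}\in W_i$, where $X_i,U_i,W_i$ are subsets of Euclidean spaces. Its next state and its output are
\[
x_i^+=f_i(x_i,u_i,w_i,\varsigma_i)\in X_i,\qquad h_i(x_i)=[h_{i1}(x_i);\dots;h_{iN}(x_i)],
\]
where $\varsigma_i$ is a random noise and $h_{ii}(x_i)=x_i$. It has an initial set $X_{0_i}\subseteq X_i$ and an unsafe set $X_{u_i}\subseteq X_i$.

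\begin{definition}
The interconnection $\mathfrak S$ of $\mathfrak S_1,\dots,\mathfrak S_N$ is obtained by setting $w_{ij}=h_{ji}(x_j)$ for $j\neq i$, where the resulting $w_i$ is required to lie in $W_i$. Its state, input, initial, and unsafe sets are $X=\prod_iX_i$, $U=\prod_iU_i$, $X_0=\prod_iX_{0_i}$, and $X_u=\prod_iX_{u_i}$.
\end{definition}

The trajectory $x(0),x(1),\dots$ is driven by independent copies $\varsigma(0),\varsigma(1),\dots$ of $\varsigma=[\varsigma_1;\dots;\varsigma_N]$. The components of $\varsigma$ may be dependent. In one-step inequalities, the current state and inputs are fixed and $\E$ averages over the noise.

\section{Control (Sub-)barrier Certificates}

The following two notions are those of~\cite[Definitions~3.1 and~3.2]{ALZ22}.

\begin{definition}
A function $\B:X\to\R_{\ge0}$ is a control barrier certificate (CBC) for $\mathfrak S$ if there are levels $\beta>\eta\ge0$, a \emph{gain} $\bar\kappa\in\Kinf$ with $\bar\kappa<\Id$, and an \emph{offset} $\bar c\ge0$ such that
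\begin{equation}\label{eq:levels}
\B\le\eta\ \text{ on }X_0,\qquad \B\ge\beta\ \text{ on }X_u,
\end{equation}
and every $x\in X$ admits $u\in U$ with
\begin{equation}\label{eq:cbc}
\E[\B(x^+)]\le\max\{\bar\kappa(\B(x)),\bar c\}.
\end{equation}
\end{definition}

\begin{definition}\label{def:csbc}
A function $\B_i:X_i\to\R_{\ge0}$ is a control sub-barrier certificate (CSBC) for $\mathfrak S_i$ if there are $\alpha_i,\kappa_i\in\Kinf$ with $\kappa_i<\Id$, $\rho_i\in\Kinf\cup\{0\}$, $\eta_i,c_i\ge0$, and $\beta_i>0$ such that
\begin{equation}\label{eq:sublevels}
\B_i\ge\alpha_i(\norm{h_i}^2)\ \text{ on }X_i,\qquad \B_i\le\eta_i\ \text{ on }X_{0_i},\qquad \B_i\ge\beta_i\ \text{ on }X_{u_i},
\end{equation}
and every $x_i\in X_i$ admits $u_i\in U_i$ such that, for all $w_i\in W_i$,
\begin{equation}\label{eq:csbc}
\E[\B_i(x_i^+)]\le\max\{\kappa_i(\B_i(x_i)),\rho_i(\norm{w_i}^2),c_i\}.
\end{equation}
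\end{definition}

\begin{remark}\label{rem:prob}
A CBC is used through the following bound~\cite[Theorem~3.4 and Corollary~3.5]{ALZ22}, derived from~\cite{Kus67}. Suppose $\bar\kappa\le\hat\kappa\Id$ with $0<\hat\kappa<1$, and $\bar c\le(1-\hat\kappa)\beta$. Then the controlled trajectory from a point of $X_0$ visits $X_u$ before time $T$ with probability at most
\begin{equation}\label{eq:prob}
1-(1-\eta/\beta)(1-\bar c/\beta)^T.
\end{equation}
If $\bar c=0$, it ever visits $X_u$ with probability at most $\eta/\beta$. We use these bounds only to interpret the case studies.
\end{remark}

\section{Compositional Construction of CBC}

\subsection{The Original Statement}
Given CSBCs $\B_i$, put $\kappa_{ii}=\kappa_i$ and $\kappa_{ij}=\rho_i\circ\alpha_j^{-1}$ for $j\ne i$. Given also scalings $\varrho_i\in\Kinf$, define
\begin{gather}
\B(x):=\max_i\varrho_i^{-1}(\B_i(x_i)),\qquad \kappa:=\max_{i,j}\varrho_i^{-1}\circ\kappa_{ij}\circ\varrho_j\in\Kinf,\label{eq:B}\\
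\eta:=\max_i\varrho_i^{-1}(\eta_i),\qquad \beta:=\max_i\varrho_i^{-1}(\beta_i),\qquad c:=\max_i\varrho_i^{-1}(c_i).\notag
\end{gather}

\begin{assumption}\label{as:sg}
Each $\mathfrak S_i$ has a CSBC $\B_i$, and scalings $\varrho_i\in\Kinf$ are given for which $\kappa<\Id$ and $\beta>\eta$.
\end{assumption}

In~\cite{ALZ22}, scalings with $\kappa<\Id$ are obtained from the cyclic small-gain condition $\kappa_{i_1i_2}\circ\dots\circ\kappa_{i_ri_1}<\Id$. Conversely, Assumption~\ref{as:sg} implies that condition, since the composition is at most $\varrho_{i_1}\circ\kappa\circ\dots\circ\kappa\circ\varrho_{i_1}^{-1}$. The original theorem therefore reads as follows.

\begin{claim}[{\cite[Theorem~4.4]{ALZ22}}]\label{claim}
If Assumption~\ref{as:sg} holds and $\max_i\varrho_i^{-1}$ is concave, then $\B$ in~\eqref{eq:B} is a CBC for $\mathfrak S$.
\end{claim}

The argument in~\cite{ALZ22} arrives at the gain $\kappa$ and the offset $c$. Its first inequality, attributed to Jensen, is
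\[
\E\big[\max_i\varrho_i^{-1}(Z_i)\big]\le\max_i\varrho_i^{-1}(\E[Z_i]),\qquad Z_i:=\B_i(x_i^+).
\]
Jensen's inequality would require concavity of $z\mapsto\max_i\varrho_i^{-1}(z_i)$ on $\R_{\ge0}^N$, whereas the hypothesis gives concavity only along the diagonal. For $\varrho_i=\Id$, this map is convex and the inequality holds in the opposite direction. The next theorem shows that no other argument can close the gap.

\begin{theorem}\label{thm:false}
Claim~\ref{claim} is false. There is an interconnection of two scalar subsystems with independent bounded noises that satisfies Assumption~\ref{as:sg} with $\B_i(x_i)=x_i^2$, $\varrho_i=\Id$, $\kappa=0.97\,\Id$, $c=0$, and $\eta/\beta=0.01$, and for which
\begin{itemize}
\item[(i)] $\B$ is not a CBC for any gain and offset;
\item[(ii)] the trajectory from any point of $X_0$ diverges and reaches $X_u$ almost surely;
\item[(iii)] no function $V$ with $V(x)\to\infty$ as $\norm x\to\infty$ is a CBC.
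\end{itemize}
\end{theorem}

The network is constructed in Subsection~\ref{ss:mult}, where (i) is verified. Parts (ii) and (iii), and all remaining results of this section, are proved in the Appendix.

\begin{remark}
If $\B$ is bounded, then~\eqref{eq:cbc} holds with $\bar c=\sup\B$ whatever the dynamics are. Claim~\ref{claim} is then true, but says nothing about safety. For this reason, our results specify their gains and offsets.
\end{remark}

\subsection{Corrected Construction for General Dynamics}
From now on, each subsystem applies the input $u_i$ that Definition~\ref{def:csbc} assigns to $x_i$, and we write
\[
m(x):=\max\{\kappa(\B(x)),c\}.
\]
The interconnection enters the proofs only through the following estimate.

\begin{lemma}\label{lem:local}
Under Assumption~\ref{as:sg}, $\B$ satisfies~\eqref{eq:levels}. Moreover, at every state $x$ of $\mathfrak S$, the right-hand side of~\eqref{eq:csbc} is at most $\varrho_i(m(x))$.
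\end{lemma}

Case (a) of the next theorem has exactly the hypotheses of Claim~\ref{claim}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:sg} hold, and suppose that one of the following cases applies:
\begin{itemize}
\item[(a)] $\varphi:=\max_i\varrho_i^{-1}$ is concave, and $\theta:=\varphi\circ\sum_i\varrho_i$;
\item[(b)] every $\varrho_i^{-1}$ is concave, and $\theta:=N\Id$;
\item[(c)] every inequality~\eqref{eq:csbc} holds almost surely with the expectation removed, and $\theta:=\Id$.
\end{itemize}
Then, for all $x\in X$,
\begin{equation}\label{eq:main}
\E[\B(x^+)]\le\theta(m(x))=\max\{\theta\circ\kappa(\B(x)),\theta(c)\}.
\end{equation}
If in addition $\theta\circ\kappa<\Id$, then $\B$ is a CBC with gain $\theta\circ\kappa$ and offset $\theta(c)$.
\end{theorem}

Case (c) includes noise-free subsystems. There the original conclusion holds with its original constants, and concavity is not needed. In cases (a) and (b), the loss cannot be reduced when the scalings coincide.

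\begin{proposition}\label{prop:sharp}
Let $N\ge2$, $c\ge0$, and $\kappa,\varrho\in\Kinf$, with $\kappa<\Id$ and $\varrho^{-1}$ concave. There is a network satisfying Assumption~\ref{as:sg} with these $\kappa,c$ and with all $\varrho_i=\varrho$, for which~\eqref{eq:main} in case (a) is an equality at every state. If $\varrho=\Id$ and $\kappa=\hat\kappa\Id$, then $\B$ is a CBC for this network if and only if $N\hat\kappa<1$.
\end{proposition}

This network has dependent noise components. For $\varrho=\Id$, the proof also shows that independent components can bring the loss arbitrarily close to the factor $N$.

\subsection{Corrected Construction for Additive Noise}
The factor $N$ is restrictive for large networks. It can be avoided when the noise does not grow with the state.

\begin{assumption}\label{as:add}
For each $i$, one has $f_i(x_i,u_i,w_i,\varsigma_i)=g_i(x_i,u_i,w_i)+\varsigma_i$. Moreover, there are $q_i\ge1$ and $b_i,L_i\ge0$ such that $(b_i+\B_i)^{1/q_i}$ is $L_i$-Lipschitz on $X_i$ and $\E[\norm{\varsigma_i}^{q_i}]<\infty$.
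\end{assumption}

\begin{remark}
The Lipschitz condition holds with $q_i=2$ and $b_i=0$ for any globally non-negative quadratic polynomial, whose square root is the Euclidean norm of an affine map. It holds with $b_i=1$ for any non-negative polynomial on $\R$ of degree $q_i\ge2$, since $(1+\B_i)^{1/q_i}$ then has a bounded derivative.
\end{remark}

For $a>1$, and with $\varsigma'$ an independent copy of $\varsigma$, define
\[
D_i:=(a-1)b_i+\Big(\frac{L_i}{1-a^{-1/q_i}}\Big)^{q_i}\E\big[\norm{\varsigma_i-\varsigma_i'}^{q_i}\,\big|\,\varsigma_i\big],\qquad
d:=\E\big[\max_i\varrho_i^{-1}(D_i)\big].
\]
These quantities do not depend on the state.

\begin{theorem}\label{thm:add}
Let Assumptions~\ref{as:sg} and~\ref{as:add} hold. Suppose that every $\varrho_i^{-1}$ is concave and that $\kappa\le\hat\kappa\Id$ for some $\hat\kappa\in(0,1)$. Choose $a>1$ and $\lambda$ with $a\hat\kappa<\lambda<1$. Then $d<\infty$, and $\B$ is a CBC with gain $\lambda\Id$ and offset
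\[
\bar c=\max\Big\{ac+d,\ \frac{\lambda d}{\lambda-a\hat\kappa}\Big\}.
\]
\end{theorem}

\begin{remark}
For given $\hat\kappa$ and $c$, the size of the network enters only through $d$. If $\varrho_i=\Id$ and $\E[e^{tD_i}]\le K$ for some $t>0$ and all $i$, then $e^{td}\le\sum_i\E[e^{tD_i}]\le NK$, so that $d\le t^{-1}\ln(NK)$. As with any CBC, a useful probability bound further requires $\bar c$ to be small compared with $\beta$.
\end{remark}

\section{Case Studies}\label{sec:cases}

Both examples are fully-interconnected scalar networks, with $X_i\subseteq\R_{\ge0}$, $U_i=\{0\}$, $h_{ij}(x_i)=x_i$, and $W_i=\prod_{j\ne i}X_j$. Thus $\norm{h_i(x_i)}=x_i$, and $\norm x=\max\{x_i,\norm{w_i}\}$ is a function of the state and internal input of $\mathfrak S_i$. In both we take $\B_i(x_i)=x_i^2$ and $\alpha_i=\varrho_i=\Id$. Hence $\max_i\varrho_i^{-1}$ is concave and $\B(x)=\norm x^2$.

\subsection{Two Subsystems with Multiplicative Noise}\label{ss:mult}
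Let $N=2$, $X_i=\R_{\ge0}$, $X_{0_i}=[\frac12,1]$, $X_{u_i}=[10,\infty)$, and
\[
\mathfrak S_i:\quad x_i^+=\varsigma_i\max\{x_i,w_i\},
\]
where $\varsigma_1,\varsigma_2$ are independent and uniform on $\{0.5,1.3\}$. Since $\E[\varsigma_i^2]=0.97$,
\[
\E[\B_i(x_i^+)]=\max\{0.97x_i^2,\,0.97w_i^2\}.
\]
So $\B_i$ is a CSBC with $\kappa_i=\rho_i=0.97\,\Id$, $c_i=0$, $\eta_i=1$, and $\beta_i=100$. Every $\kappa_{ij}$ equals $0.97\,\Id$, and all hypotheses of Claim~\ref{claim} hold. However, $\max\{\varsigma_1,\varsigma_2\}$ equals $1.3$ with probability $\frac34$, and therefore
\[
\E[\B(x^+)]=\big(\tfrac14\cdot0.25+\tfrac34\cdot1.69\big)\B(x)=1.33\,\B(x).
\]
For any gain and any offset $\bar c$, this violates~\eqref{eq:cbc} at every state with $\B(x)>\bar c$, which proves Theorem~\ref{thm:false}(i). With the constants of~\cite{ALZ22}, Remark~\ref{rem:prob} would bound the probability of ever reaching $X_u$ by $0.01$. By Theorem~\ref{thm:false}(ii), that probability is $1$.

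\subsection{A Large Network with Additive Noise}\label{ss:add}
The offset $c$ of~\cite{ALZ22} can also fail on a compact state set with additive noise. Let $N=3000$, $X_i=[0,1]$, $X_{0_i}=\{0\}$, $X_{u_i}=[\frac14,1]$, and
\[
\mathfrak S_i:\quad x_i^+=\tfrac12\norm x+\varsigma_i,
\]
where the $\varsigma_i$ are independent, equal to $\frac12$ with probability $\varepsilon=10^{-3}$, and zero otherwise. Then
\[
\E[\B_i(x_i^+)]\le\tfrac12\norm x^2+2\E[\varsigma_i^2]=\tfrac12(\norm x^2+\varepsilon)\le\max\{\tfrac34\norm x^2,\tfrac32\varepsilon\}.
\]
Assumption~\ref{as:sg} thus holds with $\kappa=\frac34\Id$, $c=0.0015$, $\eta=0$, and $\beta=\frac1{16}$. If $\B$ were a CBC with these constants, then~\eqref{eq:prob} would bound the probability of visiting $X_u$ before time $3$ by $1-(1-0.024)^3<0.072$.

In fact, $x(2)\in X_u$ as soon as one component of $\varsigma(0)$ is non-zero. This has probability $1-(1-\varepsilon)^N\ge1-e^{-3}>0.95$. At $x=0$ one also has $\E[\B(x^+)]>0.95/4$, so every valid offset exceeds $0.23$. Since this network meets the hypotheses of Theorem~\ref{thm:add}, the offset in that theorem cannot be replaced by $c$.

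\section{Discussion}

A $\max$-type small-gain condition controls the expected value of each sub-barrier certificate separately, and this is too little to make their maximum a barrier certificate. The construction remains valid with a stronger gain condition, with almost-sure local inequalities, or with a larger offset under the hypotheses of Theorem~\ref{thm:add}. Probability bounds computed from the composed constants of~\cite{ALZ22}, including those for automata specifications, consequently need a separate justification. Our examples do not decide whether the numerical bounds reported for the two case studies of that paper happen to hold.

\begin{thebibliography}{ADGR26}

\bibitem[ADGR26]{ADGR26}
A.~Abate, V.~Debauche, M.~Giacobbe, and D.~Roy.
Path-complete supermartingale certificates.
arXiv:2612.19033, 2026.

\bibitem[ALZ22]{ALZ22}
M.~Anand, A.~Lavaei, and M.~Zamani.
From small-gain theory to compositional construction of barrier certificates for large-scale stochastic systems.
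\emph{IEEE Transactions on Automatic Control}, 67(10):5638--5645, 2022. arXiv:2101.06916.

\bibitem[BLM13]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[DRW10]{DRW10}
S.~N. Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth.
Small gain theorems for large scale systems and construction of ISS Lyapunov functions.
\emph{SIAM Journal on Control and Optimization}, 48(6):4089--4118, 2010.

\bibitem[JSZ21]{JSZ21}
P.~Jagtap, S.~Soudjani, and M.~Zamani.
Formal synthesis of stochastic systems via control barrier certificates.
\emph{IEEE Transactions on Automatic Control}, 66(7):3097--3110, 2021.

\bibitem[Kus67]{Kus67}
H.~J. Kushner.
\emph{Stochastic Stability and Control}.
Academic Press, 1967.

\bibitem[LSZ18]{LSZ18}
A.~Lavaei, S.~Soudjani, and M.~Zamani.
Compositional (in)finite abstractions for large-scale interconnected stochastic systems.
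arXiv:1808.00893, 2018.

\bibitem[NSZ20]{NSZ20}
A.~Nejati, S.~Soudjani, and M.~Zamani.
Compositional construction of control barrier certificates for large-scale stochastic switched systems.
arXiv:2005.01287, 2020.

\bibitem[PJP07]{PJP07}
S.~Prajna, A.~Jadbabaie, and G.~J. Pappas.
A framework for worst-case and stochastic safety verification using barrier certificates.
\emph{IEEE Transactions on Automatic Control}, 52(8):1415--1428, 2007.

\bibitem[ST12]{ST12}
J.~Steinhardt and R.~Tedrake.
Finite-time regional verification of stochastic non-linear systems.
\emph{The International Journal of Robotics Research}, 31(7):901--923, 2012.

\end{thebibliography}

\section{Appendix}

\begin{proof}(\textbf{Theorem~\ref{thm:false}})
The hypotheses and part (i) were checked in Subsection~\ref{ss:mult}. For (ii), note that $\norm{x(k+1)}=\max\{\varsigma_1(k),\varsigma_2(k)\}\norm{x(k)}$ and
\[
\E[\ln\max\{\varsigma_1,\varsigma_2\}]=\tfrac14\ln(0.5\cdot1.3^3)=\tfrac14\ln1.0985>0.
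\]
Since $x(0)\ne0$, the strong law of large numbers gives $\norm{x(k)}\to\infty$ almost surely. As $x_i(k+1)\ge\frac12\norm{x(k)}$, both coordinates diverge, and the trajectory enters $X_u$.

For (iii), suppose that such a $V$ is a CBC with offset $\bar c$, and fix $x(0)\in X_0$. Each $x(k)$ takes finitely many values, so $V(x(k))$ is integrable. Let $\tau_n$ be the first time $k\ge n$ with $V(x(k))\le\bar c$. By~\eqref{eq:cbc}, the process $V(x(\min\{k,\tau_n\}))$, $k\ge n$, is a non-negative supermartingale, and so has a finite limit almost surely. By (ii), $V(x(k))\to\infty$ almost surely, which forces every $\tau_n$ to be finite. But then $V(x(k))\le\bar c$ infinitely often, a contradiction.
\end{proof}

\begin{proof}(\textbf{Lemma~\ref{lem:local}})
Applying $\varrho_i^{-1}$ to the last two inequalities in~\eqref{eq:sublevels} and maximizing over $i$ gives~\eqref{eq:levels}. Now put $s=\B(x)$. Then $\B_j(x_j)\le\varrho_j(s)$ for all $j$, and hence $\norm{w_{ij}}^2\le\norm{h_j(x_j)}^2\le\alpha_j^{-1}(\varrho_j(s))$ for $j\ne i$. The right-hand side of~\eqref{eq:csbc} is therefore at most
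\[
\max\big\{\max_j\kappa_{ij}(\varrho_j(s)),\,c_i\big\}\le\max\{\varrho_i(\kappa(s)),\varrho_i(c)\}=\varrho_i(m(x)).\qedhere
\]
\end{proof}

\begin{proof}(\textbf{Theorem~\ref{thm:main}})
Write $m=m(x)$ and $Z_i=\B_i(x_i^+)\geq0$. Lemma~\ref{lem:local} gives $\E[Z_i]\le\varrho_i(m)$. We bound the maximum by a sum and apply Jensen's inequality in one variable. In case (a),
\[
\E[\B(x^+)]\le\E\Big[\varphi\Big(\sum_iZ_i\Big)\Big]\le\varphi\Big(\sum_i\varrho_i(m)\Big).
\]
In case (b),
\[
\E[\B(x^+)]\le\sum_i\E[\varrho_i^{-1}(Z_i)]\le\sum_i\varrho_i^{-1}(\E[Z_i])\le Nm.
\]
In case (c), the lemma gives $Z_i\le\varrho_i(m)$ for all $i$ almost surely, so $\B(x^+)\le m$. This proves~\eqref{eq:main}. The last assertion follows from~\eqref{eq:levels}, since $\theta\circ\kappa\in\Kinf$ and $\beta>\eta$.
\end{proof}

\begin{proof}(\textbf{Proposition~\ref{prop:sharp}})
Use the scalar interconnection of Section~\ref{sec:cases}, with $X_i=\R_{\ge0}$, $X_{0_i}=[\frac12,1]$, and $X_{u_i}=[10,\infty)$. Take $\B_i(x_i)=\varrho(x_i^2)$ and
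\[
\alpha_i=\varrho,\quad \kappa_i=\varrho\circ\kappa\circ\varrho^{-1},\quad \rho_i=\varrho\circ\kappa,\quad c_i=\varrho(c),\quad \eta_i=\varrho(1),\quad \beta_i=\varrho(100).
\]
These choices yield the prescribed $\kappa$ and $c$, together with $\B(x)=\norm x^2$ and $\theta=\varrho^{-1}\circ(N\varrho)$. Let $\varsigma$ be uniform on the standard basis of $\R^N$, and set
\[
x_i^+=\varsigma_i\sqrt{\theta(m(x))}.
\]
Then $\E[\B_i(x_i^+)]=\varrho(\theta(m(x)))/N=\varrho(m(x))$, which equals the right-hand side of~\eqref{eq:csbc}. So Assumption~\ref{as:sg} holds, while $\B(x^+)=\theta(m(x))$ surely.

Now let $\varrho=\Id$ and $\kappa=\hat\kappa\Id$. If $N\hat\kappa<1$, Theorem~\ref{thm:main} shows that $\B$ is a CBC. Otherwise $\B(x^+)\ge\B(x)$, and~\eqref{eq:cbc} fails whenever $\B(x)>\bar c$.

Finally, for $\varrho=\Id$ one may instead take independent Bernoulli variables $\varsigma_i$ of mean $\varepsilon$ and set $x_i^+=\varsigma_i\sqrt{m(x)/\varepsilon}$. Again $\E[\B_i(x_i^+)]=m(x)$, and $\E[\B(x^+)]=\varepsilon^{-1}(1-(1-\varepsilon)^N)\,m(x)$, which tends to $Nm(x)$ as $\varepsilon\to0$.
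\end{proof}

\begin{proof}(\textbf{Theorem~\ref{thm:add}})
For $r,t\ge0$ and $q\geq1$, either $r\ge a^{-1/q}(r+t)$ or $t\ge(1-a^{-1/q})(r+t)$. Hence $(r+t)^q\le ar^q+(1-a^{-1/q})^{-q}t^q$. Combined with the Lipschitz condition, this gives, for all $y,y'\in X_i$,
\[
b_i+\B_i(y)\le a\big(b_i+\B_i(y')\big)+\Big(\frac{L_i}{1-a^{-1/q_i}}\Big)^{q_i}\norm{y-y'}^{q_i}.
\]
Take $y=g_i(x_i,u_i,w_i)+\varsigma_i$ and $y'=g_i(x_i,u_i,w_i)+\varsigma_i'$, and average over $\varsigma_i'$. By Lemma~\ref{lem:local}, almost surely
\[
\B_i(x_i^+)\le a\,\E[\B_i(x_i^+)]+D_i\le a\varrho_i(m(x))+D_i.
\]
A concave $\psi\in\Kinf$ satisfies $\psi(ar+t)\le a\psi(r)+\psi(t)$, because $\psi(z)/z$ is non-increasing. Applying this to $\psi=\varrho_i^{-1}$, maximizing over $i$, and only then taking expectations, we obtain
\[
\E[\B(x^+)]\le a\,m(x)+d\le\max\{a\hat\kappa\,\B(x)+d,\ ac+d\}.
\]
Here $d\le\sum_i\varrho_i^{-1}(\E[D_i])<\infty$ by Jensen's inequality and the moment condition. The quantity $a\hat\kappa s+d$ is at most $\lambda s$ if $s\ge d/(\lambda-a\hat\kappa)$, and at most $\lambda d/(\lambda-a\hat\kappa)$ otherwise. This proves~\eqref{eq:cbc} with the stated gain and offset, and Lemma~\ref{lem:local} supplies~\eqref{eq:levels}.
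\end{proof}

\end{document}
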